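\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\iu}{\mathrm{i}}

\title{Divergence of the ADAM algorithm on linear least squares:\\
an example with three equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consistent linear least-squares problem with three equations is constructed
on which the ADAM algorithm, with exact gradients, fixed stepsize and the usual
positive stabilizer, moves from the origin to infinity at linear speed. The
divergence persists under small changes of the data and small adversarial
errors in the gradient. Such a problem exists if and only if the parameters
$\beta_1$ and $\beta_2$ of the method are not both zero.
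\end{abstract}

{\small\textbf{Keywords:} ADAM algorithm, linear least squares, deterministic
convex optimization, divergence.}

\section{Introduction}

This note shows that the iterates of the ADAM algorithm \cite{KB} can escape to
infinity on a convex quadratic. We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)=\tfrac12\|Jx-b\|^2,
\end{equation}
for which the method generates, for $i\in\{1,\dots,n\}$ and $k\ge0$,
\begin{align}
[m_k]_i&=\beta_{1,k}[m_{k-1}]_i+(1-\beta_{1,k})[g_k]_i,\label{am}\\
[v_k]_i&=\beta_{2,k}[v_{k-1}]_i+(1-\beta_{2,k})[g_k]_i^2,\label{av}\\
[x_{k+1}]_i&=[x_k]_i-\alpha\,\frac{[m_k]_i}{\epsilon+\sqrt{[v_k]_i}}.\label{ax}
\end{align}
Here $g_k=\nabla f(x_k)$, $\alpha>0$ is the stepsize and $\epsilon>0$ the
stabilizer. Given $\beta_1,\beta_2\in[0,1)$, we set $\beta_{j,0}=0$ and, for
$k\ge1$,
\[
\beta_{j,k}=\beta_j\,\frac{1-\beta_j^k}{1-\beta_j^{k+1}}
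\qquad\text{or}\qquad \beta_{j,k}=\beta_j\qquad(j=1,2).
\]
The first choice is the original method of \cite{KB}, written in terms of its
bias-corrected moments. The second is the initialization used in \cite{Toint}.
Our results hold for each of them.

The counterexamples of \cite{RKK} and \cite{Zhang}, and the recent one of
\cite{HM} which covers all $(\beta_1,\beta_2)$, use gradients of a function
that changes from one iteration to the next. Toint \cite{Toint} showed that one
fixed function suffices: for all parameters, ADAM (with or without stabilizer)
can travel to infinity at constant speed while its gradient stays bounded and
bounded away from zero. His function is nonconvex and is built by interpolation,
with a new bump between each pair of iterates. It is natural to ask how much
simpler the function can be made.

On quadratics, the failures with exact gradients that we are aware of are
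bounded oscillations. Cycles of period two were found in \cite{SG,BW}. Cycles of
period four, for $\epsilon=0$ and restricted parameters, are given in
\cite{FY}, and the dynamics for $\beta_1=0$ and a positive definite Hessian are
studied in \cite{Loh}. In the other direction, it is proved in \cite{DGJR} that,
if $\beta_1^2<\beta_2$, ADAM is bounded on strongly convex diagonal quadratics
for every stepsize. It is also known that adaptive methods need not find the
minimum-norm solution of an underdetermined system \cite{Wilson}.

We show in Theorem~\ref{main} that the behaviour found in \cite{Toint} already
occurs for \eqref{problem} with three equations, for every
$(\beta_1,\beta_2)\ne(0,0)$. This includes the default values $(0.9,0.999)$ and
RMSProp ($\beta_1=0$). It occurs for an open set of data $(J,b)$ and survives
small gradient errors. Section~\ref{limits} shows that the excluded pair is a
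true exception, and that adding $\frac\mu2\|x\|^2$ to the objective still lets
its value climb to order $1/\mu$.

\section{The example}

The mechanism is easily seen if we momentarily take $\epsilon=0$ and allow
ourselves to choose the initial momentum. Let $n=3$, $\beta_1=4/7$, $\beta_2=0$
and $f(x)=\frac{31}{8\alpha}\sum_i([x]_i-\bar x)^2$, where $\bar x$ is the mean of
the components of $x$. Substitution shows that the three components can run,
each with a different phase, through the cycle
\[
g:\ (2,-1,-1),\qquad m:\ \tfrac1{31}(18,-3,-15),\qquad
m/\sqrt v:\ \tfrac1{31}(9,-3,-15).
\]
The gradients sum to zero over a period but the steps do not, and every
component of $x_k$ gains $9\alpha/31$ in three iterations. This is the bias
exploited in \cite{RKK}, except that the algorithm now produces the periodic
gradients by itself.

We need such an oscillation for all parameters. It must also be attracting and
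be reached from the prescribed initialization. We first build a model recurrence
for a scalar $t_k$ and a vector $y_k\in\R^2$. In this model $t_k$ has limiting
period two, and its presence allows $y_k$ to oscillate with an odd period. We
then show that the model describes, to any accuracy, the residual of ADAM on a
problem of the form \eqref{problem}. Throughout this section,
\[
\beta_1+\beta_2>0,\qquad \theta=\frac{1-\beta_1}{1+\beta_1},\qquad h=\frac2\theta .
\]

\subsection{Preliminaries}

For a sequence $g=(g_k)_{k\ge0}$, let
\[
A_k[g]=\beta_{1,k}A_{k-1}[g]+(1-\beta_{1,k})g_k,\qquad
B_k[g]=\beta_{2,k}B_{k-1}[g]+(1-\beta_{2,k})g_k,
\]
and, for scalar $g$, let $Z_k[g]=A_k[g]/(1+\sqrt{B_k[g^2]})$. A component of $x$
whose gradients are $\epsilon g_k$ thus takes the steps $-\alpha Z_k[g]$. Since
$A_k$ and $B_k$ are averages, Minkowski's inequality gives
\begin{equation}\label{lip}
|Z_k[g]-Z_k[\tilde g]|\le\Big(1+\max_{j\le k}|g_j|\Big)\max_{j\le k}|g_j-\tilde g_j|.
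\end{equation}
Note that $\beta_{j,k}\le\beta_j$ and that $\beta_{j,k}\to\beta_j$ geometrically.
The \emph{limit} of a recurrence is obtained by replacing its coefficients by
their limits. A periodic orbit is \emph{attracting} if the Jacobian of the
period map has spectral radius less than one.

We use the following fact on linear recurrences $\xi_{k+1}=L_k\xi_k$. Suppose
that $\sum_k\|L_k-L\|<\infty$ and that the eigenvalues of $L$ lie in the open
unit disc, except for simple ones on the unit circle. In a norm for which
$\|L\|\le1$, all products $L_k\cdots L_j$ are bounded by $\exp\sum_k\|L_k-L\|$.
Hence $\xi_k$ is bounded, its component in the stable subspace of $L$ tends to
zero and, if $\varphi L=\rho\varphi$ with $|\rho|=1$,
\begin{equation}\label{amp}
\lim_{k\to\infty}\rho^{-k}\varphi\xi_k
=\varphi\xi_0+\sum_{k\ge0}\rho^{-k-1}\varphi(L_k-L)\xi_k .
\end{equation}
We also need a version of the classical averaging principle (see \cite{SVM}).

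\begin{lemma}\label{avg}
Let $\xi=(a,w)$, $\xi_*=(a_*,0)$ and
$\Phi_\eta(a,w)=(a+\eta F(a,w,\eta),\Psi(a,w,\eta))$, where $F$ and $\Psi$ are
smooth near $(\xi_*,0)$. Suppose that
\[
\Psi(a,0,0)\equiv0,\qquad F(\xi_*,0)=0,\qquad D_aF(\xi_*,0)=-cI\quad(c>0),
\]
and that $D_w\Psi(\xi_*,0)$ has spectral radius less than one. Let the points
$\xi_j(\eta)$, $j\ge0$, be continuous in $\eta$ at $0$, with $\xi_j(0)\to\xi_*$.
Suppose that $\|\xi_{j+1}(\eta)-\Phi_\eta(\xi_j(\eta))\|\le\Delta_j$ whenever
$(\xi_j(\eta),\eta)$ is in a fixed neighbourhood of $(\xi_*,0)$, where
$\sum_j\Delta_j<\infty$.

Then, for all small $\eta>0$, $\Phi_\eta$ has an attracting fixed point
$\xi^\eta$ with $\sum_j\|\xi_j(\eta)-\xi^\eta\|<\infty$, and $\xi^\eta=\xi_*$ if
$\Phi_\eta(\xi_*)=\xi_*$. Moreover $\sup_j\|\xi_j(\eta)-\xi_j(0)\|\to0$ as
$\eta\downarrow0$.
\end{lemma}

\begin{proof}
Let $\mathcal B_r=\{|a-a_*|\le r,\ |w|\le r\}$. For a suitable norm on $w$, there
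are $\lambda<1$ and $C$ such that, on $\mathcal B_r$ and for small $r$ and $\eta$,
\begin{equation}\label{der}
\|I+\eta D_aF\|\le1-\tfrac12c\eta,\quad \|D_wF\|\le C,\quad
\|D_a\Psi\|\le C(|w|+\eta),\quad \|D_w\Psi\|\le\lambda,
\end{equation}
and $(a^+,w^+)=\Phi_\eta(a,w)$ satisfies
\begin{equation}\label{inv}
|w^+|\le\lambda|w|+C\eta,\qquad
|a^+-a_*|\le(1-\tfrac12c\eta)|a-a_*|+C\eta(|w|+\eta).
\end{equation}
We may assume that $\Delta_j$ bounds the errors in both components. Fix a small
$r$ and choose $j_0$ such that $\xi_j(0)\in\mathcal B_{r/8}$ for $j\ge j_0$ and
$\sum_{j\ge j_0}\Delta_j\le r/4$. For small $\eta$ we have
$\xi_{j_0}(\eta)\in\mathcal B_{r/4}$. The sequence $\bar w_{j_0}=r/4$,
$\bar w_{j+1}=\lambda\bar w_j+\Delta_j$ is summable and at most $r/2$. Up to and
including a first exit from $\mathcal B_r$, \eqref{inv} gives
\[
|w_j|\le\bar w_j+\frac{C\eta}{1-\lambda},\qquad |a_j-a_*|\le\frac r2+O(\eta),
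\]
uniformly in $j$. There is therefore no exit if $\eta$ is small. As $r$ is
arbitrary, the last claim follows.

These bounds also show that $\xi_j(\eta)$ eventually stays in the convex set
$\{|a-a_*|\le r,\ |w|\le2C\eta/(1-\lambda)\}$. For small $\eta$, $\Phi_\eta$ maps
this set into itself by \eqref{inv}. By \eqref{der}, its Lipschitz constant there
for the norm $|a|+\sqrt\eta\,|w|$ is at most
\[
\max\{1-\tfrac12c\eta+O(\eta^{3/2}),\ \lambda+C\sqrt\eta\}<1 .
\]
The other claims follow from the contraction principle and the summability of
$\Delta_j$.
\end{proof}

\subsection{An oscillation of period two}

The first equation of the model is
\begin{equation}\label{trec}
t_{k+1}=t_k-h(1+\gamma)\,\frac{A_k[t]}{1+\gamma\sqrt{B_k[t^2]}} .
\end{equation}
For every $\gamma\ge0$, its limit has the cycle $t_k=(-1)^k$,
$A_k[t]=\theta(-1)^k$, $B_k[t^2]=1$, which is of the type found in \cite{BW}.

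\begin{lemma}\label{carrier}
There exist $\gamma>0$ and $t_0>0$ such that this cycle is attracting,
$\inf_k|t_k|>0$ and $\sum_k|t_k-(-1)^k|<\infty$.
\end{lemma}

\begin{proof}
First let $\gamma=0$ and $t_0>0$, and put $\bar t_k=(-1)^kt_k$ and
$\bar m_k=(-1)^kA_k[t]$. Then $\bar t_{k+1}=h\bar m_k-\bar t_k$ and
$\bar t_1=(h-1)t_0\ge t_0$. If $\bar t_k\ge\bar t_{k-1}>0$, then
$\bar m_{k-1}\le\theta\bar t_k$, so that
\[
\bar m_k=(1-\beta_{1,k})\bar t_k-\beta_{1,k}\bar m_{k-1}
\ge(1-\beta_1(1+\theta))\bar t_k=\theta\bar t_k
\]
and $\bar t_{k+1}\ge\bar t_k$. Thus $\bar t_k$ is nondecreasing. The limit
recurrence for $(t_k,A_{k-1}[t])$ has eigenvalues $-1$ and $-\beta_1$, so
$\bar t_k$ is bounded. We scale $t_0$ so that $\bar t_k\to1$.

Now apply Lemma~\ref{avg}, with $\eta=\gamma$, to two steps of the recurrence for
the state $(t,m,v)=(t_k,A_{k-1}[t],B_{k-1}[t^2])$, $k$ even. We use the coordinates
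\[
a=\frac1\theta\Big(t+\frac{2\beta_1m}{1-\beta_1}\Big),\qquad w=(m+\theta a,\ v-a^2).
\]
For $\gamma=0$, one step of the limit recurrence multiplies $a$ by $-1$ and
$m+\theta a$ by $-\beta_1$. The points with $w=0$ have period two, and $D_w\Psi$
is triangular with eigenvalues $\beta_1^2$ and $\beta_2^2$. Starting from $w=0$
and $a>0$, the term of order $\gamma$ in \eqref{trec} is $-2\gamma a(1-a)(-1)^k$.
Hence $F(a,0,0)=4a(1-a)/\theta$, and the lemma applies with $a_*=1$. Its last
claim gives $\inf_k|t_k|>0$ for small $\gamma$.
\end{proof}

From now on $\gamma$ and $t_0$ are fixed.

\subsection{An oscillation of odd period}

For $s>0$, $r_k=\sqrt{B_k[t^2]}$ and a scalar sequence $g$, define
\[
D_k[g]=\frac{d}{d\delta}Z_k[st+\delta g]\Big|_{\delta=0}
=\frac{A_k[g]}{1+sr_k}-\frac{sA_k[t]\,B_k[tg]}{r_k(1+sr_k)^2}.
\]
Writing $y_k=(y_k',y_k'')^\top$ and $e_1,e_2$ for the coordinate vectors of
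$\R^2$, consider the linear recurrence
\begin{equation}\label{ylin}
y_{k+1}=y_k-PA_k[y]-\kappa D_k[y']\,e_1,\qquad
P=\begin{pmatrix}p_0&\tau\\ \tau&\bar p\end{pmatrix}.
\end{equation}
With $\ell_k=(-1)^kB_k[ty']$ and $\xi_k=(y_k,A_{k-1}[y],\ell_{k-1})\in\R^5$, it
reads $\xi_{k+1}=L_k\xi_k$. By Lemma~\ref{carrier}, $\sum_k\|L_k-L\|<\infty$,
where $L$ is the matrix of
\begin{gather*}
m_k=\beta_1m_{k-1}+(1-\beta_1)y_k,\qquad
\ell_k=-\beta_2\ell_{k-1}+(1-\beta_2)y_k',\\
y_{k+1}=y_k-\begin{pmatrix}p&\tau\\ \tau&\bar p\end{pmatrix}m_k+q\ell_ke_1,
\end{gather*}
with
\begin{equation}\label{pq}
p=p_0+\frac{\kappa}{1+s},\qquad q=\frac{\kappa s\theta}{(1+s)^2}.
\end{equation}
We shall place two eigenvalues of $L$ at roots of unity of odd order. The next
lemma will ensure that the prescribed initialization excites them. Its proof uses
the orthogonality of birth-and-death polynomials \cite{KM}.

\begin{lemma}\label{poly}
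Define polynomials $Q_k(\bar p)$ by $Q_0=1$ and $Q_{k+1}=Q_k-\bar pA_k[Q]$. If
$(c_k)$ is a bounded complex sequence and $\sum_kc_kQ_k(\bar p)=0$ for all
$\bar p\in(0,h)$, then all $c_k$ vanish.
\end{lemma}

\begin{proof}
For $\bar p\in(0,h)$, the limit recurrence has characteristic polynomial
\begin{equation}\label{quad}
(z-1)(z-\beta_1)+\bar p(1-\beta_1)z,
\end{equation}
whose roots lie in the open unit disc. Thus $Q_k(\bar p)\to0$ geometrically. If
$\beta_1=0$, then $Q_k=(1-\bar p)^k$ and the claim is clear.

Otherwise let $\lambda_k=1/(1-\beta_{1,k})$ and
$(\mathcal Hx)_k=\lambda_k(x_k-x_{k+1})+(\lambda_k-1)(x_k-x_{k-1})$. Eliminating
$A_k[Q]$ gives $\mathcal HQ=\bar pQ$. Set $\pi_0=1$ and
$\pi_{k+1}=\pi_k\lambda_k/(\lambda_{k+1}-1)$. Then $\mathcal H$ is self-adjoint on
$\ell^2(\pi)$, and
\[
0\le\langle x,\mathcal Hx\rangle=\sum_k\pi_k\lambda_k(x_k-x_{k+1})^2
\le2\sum_k\pi_k(2\lambda_k-1)x_k^2\le h\langle x,x\rangle .
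\]
The spectral measure $\varsigma$ of the first coordinate sequence $\mathbf 1_0$ is
therefore supported in $[0,h]$. By induction
$Q_k(\mathcal H)\mathbf 1_0=\mathbf 1_k/\pi_k$, so the $Q_k$ are orthogonal in
$L^2(\varsigma)$ with squared norms $1/\pi_k$. These norms decay geometrically,
since $\pi_{k+1}/\pi_k\to1/\beta_1$. We have $Q_k(0)=1$ and, by the proof of
Lemma~\ref{carrier}, $|Q_k(h)|\ge1$. Hence $\varsigma$ has no atom at $0$ or $h$.
The series $\sum_kc_kQ_k$ thus converges to zero in $L^2(\varsigma)$, and
orthogonality gives the claim.
\end{proof}

\begin{lemma}\label{mode}
There exist an odd $T\ge3$, a primitive $T$-th root of unity $\rho$, numbers
$s,\kappa>0$, a positive definite $P$ and $y_0\in\R^2$ such that:
\begin{enumerate}
\item[(i)] $\rho$ and $\bar\rho$ are simple eigenvalues of $L$, and the others
lie in the open unit disc;
\item[(ii)] there are right and left eigenvectors $\Xi$ and $\varphi$ for $\rho$,
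with $\varphi\Xi=2$, whose $y$-parts are $Y=(1,Y_2)^\top$ and $\nu Y^\top$, where
$Y_2\notin\R$ and $\nu\ne0$;
\item[(iii)] the solution of \eqref{ylin} satisfies
$\xi_k=\re(a_*\rho^k\Xi)+o(1)$ with $a_*\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\rho=-e^{-\iu\pi/T}$ with $T\ge3$ odd, and let $\chi=\re\rho$. For
$\tau=0$, the characteristic polynomial of $L$ is the product of \eqref{quad} and
\[
(z-1)(z-\beta_1)(z+\beta_2)+p(1-\beta_1)z(z+\beta_2)-q(1-\beta_2)z(z-\beta_1).
\]
This cubic equals $(z-\rho)(z-\bar\rho)(z+\beta_1\beta_2)$ if
\begin{equation}\label{pq0}
p=\frac{(1+\beta_2)(1-2\beta_1\chi+\beta_1^2)}{(1-\beta_1)(\beta_1+\beta_2)},\qquad
q=\frac{(1-\beta_1)(1+2\beta_2\chi+\beta_2^2)}{(1-\beta_2)(\beta_1+\beta_2)} .
\end{equation}
(Compare the values at $0$, $\beta_1$ and $-\beta_2$, and use continuity if
$\beta_1\beta_2=0$.) Both numbers are positive, and
\[
\lim_{T\to\infty}\frac{q}{\theta p}
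=\frac{(1-\beta_1)(1-\beta_2)}{(1+\beta_1)(1+\beta_2)}<1 .
\]
Fix $T$ such that $q<\theta p$, and then $s$ such that $q(1+s)<s\theta p$.
Equations \eqref{pq} then give $\kappa>0$ and $p_0>0$.

Now take $\bar p\in(0,h)$ and $\tau$ small. The Schur complement of $zI-L$ on the
$y$-block is the symmetric matrix
\[
K(z)=(z-1)I+M(z)\begin{pmatrix}p&\tau\\ \tau&\bar p\end{pmatrix}-qW(z)e_1e_1^\top,
\quad M(z)=\frac{(1-\beta_1)z}{z-\beta_1},\quad W(z)=\frac{(1-\beta_2)z}{z+\beta_2}.
\]
Write $M=M(\rho)$ and $W=W(\rho)$. The number $(\rho-1)/M$ has the same imaginary
part as $\rho$, so $Y_2=-\tau/(\bar p+(\rho-1)/M)$ is well defined, and is not
real if $\tau\ne0$. We have $K(\rho)Y=0$ exactly when
\[
pM-qW=1-\rho-\tau MY_2 .
\]
Since $\beta_1+\beta_2>0$, the ratio $M/W$ is not real. This equation therefore
has a unique real solution $(p,q)$, which is continuous in $\tau$ and equals
\eqref{pq0} at $\tau=0$. We use this solution, and define $p_0$ and $\kappa$ by
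\eqref{pq}. For small $\tau$, continuity shows that $\kappa>0$, that $P$ is
positive definite and that (i) holds.

(ii) Extend $Y$ to an eigenvector $\Xi$, normalize $\varphi$ by $\varphi\Xi=2$, and
let $\varphi_y$ be its $y$-part. The $y$-block of $(zI-L)^{-1}$ is $K(z)^{-1}$,
which has a pole at $\rho$ because $K(\rho)$ is singular. Its residue
$Y\varphi_y/2$ is thus symmetric and nonzero. Hence $\varphi_y=\nu Y^\top$ with
$\nu\ne0$. This also holds for $\tau=0$.

(iii) Take $y_0=e_2$. The expansion follows from \eqref{amp}, and it remains to
choose $\bar p$ and $\tau\ne0$ such that $a_*\ne0$. Divide $y'$, $A[y']$ and $\ell$
by $\tau$. This replaces the off-diagonal entries of $P$ by $1$ in the first row
and $\tau^2$ in the second. The rescaled recurrence is defined for $\tau=0$ too.
Its first component is $\re(\tilde a(\tau)\rho^k)+o(1)$, where
$a_*=\tau\tilde a(\tau)$. The series \eqref{amp} for this recurrence converges
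uniformly for small $\tau$, so $\tilde a$ is continuous at $0$.

For $\tau=0$ we have $y_k''=Q_k(\bar p)$. The remaining three variables solve the
uncoupled recurrence for $(y',A[y'],\ell)$ from zero initial data, with
$-A_k[Q]=(Q_{k+1}-Q_k)/\bar p$ added to $y'_{k+1}$. Let $\psi_k$ be the limiting
amplitude produced in that recurrence by adding $1$ to $y'_{k+1}$, and let
$\psi_{-1}=0$. The $\psi_k$ are bounded and independent of $\bar p$. By
\eqref{amp}, started at time $k+1$, we have $|\psi_k|\to|\nu|\ne0$. Superposition
gives
\[
\bar p\,\tilde a(0)=\sum_{k\ge0}\psi_k(Q_{k+1}-Q_k)
=\sum_{k\ge0}(\psi_{k-1}-\psi_k)Q_k(\bar p).
\]
The coefficients are bounded and not all zero, so Lemma~\ref{poly} provides
$\bar p\in(0,h)$ with $\tilde a(0)\ne0$. Any sufficiently small $\tau>0$ then
completes the proof.
\end{proof}

\subsection{Making the oscillation attracting}

The linear recurrence \eqref{ylin} does not select an amplitude or a phase. We
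therefore add weak nonlinear terms, and the second equation of the model is
\begin{equation}\label{yrec}
y_{k+1}=y_k-PA_k[y]-\kappa D_k[y']\,e_1-\eta\sum_{j=1}^N\omega_jd_jZ_k[d_j^\top y].
\end{equation}

\begin{lemma}\label{lock}
There exist $N$, vectors $d_0,\dots,d_N\in\R^2$, positive numbers
$\omega_1,\dots,\omega_N,\eta,\sigma,c,C$ and an index $k_0$ with the following
property. If $(t,y)$ starts within $\sigma$ of $(t_0,y_0)$ and satisfies
\eqref{trec} and \eqref{yrec} up to an additive error of norm at most $\sigma$ at
each step, then
\begin{equation}\label{bounds}
c\le|t_k|\le C,\qquad \|y_k\|\le C\qquad(k\ge0),
\end{equation}
and
\begin{equation}\label{drift}
\sum_{l=k}^{k+T-1}Z_l[d_0^\top y]\le-c\qquad(k\ge k_0).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Response to a sinusoid.} Let $H=(1-\beta_2)/(1-\beta_2\rho^{-2})$, so that
$0<|H|\le1$. For $z\in\C$, define
\[
V(z)=(1-\beta_2)\sum_{l\ge0}\beta_2^l\big(\re(z\rho^{-l})\big)^2
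=\frac{|z|^2+\re(Hz^2)}2,\qquad S(z)=\frac{\re(Mz)}{1+\sqrt{V(z)}}.
\]
If $g_k=\re(z\rho^k)+o(1)$, then $B_k[g^2]=V(z\rho^k)+o(1)$ and
$Z_k[g]=S(z\rho^k)+o(1)$. For $z=re^{\iu\vartheta}$ with $r<1$,
\[
S(z)=\sum_{l\ge0}(-1)^lr^{l+1}S_l(\vartheta),\qquad
S_l(\vartheta)=\re(Me^{\iu\vartheta})\,V(e^{\iu\vartheta})^{l/2}.
\]
For even $l$, $S_l$ is a trigonometric polynomial whose coefficients at the
frequencies $\pm(l+1)$ are nonzero. Since $T$ is odd, $S_{T-1}$ contains the
frequency $T$. Hence $\sum_{k=0}^{T-1}S(z\rho^k)$ is not identically zero. As $S$
is odd, we may choose $z_0$ such that
\begin{equation}\label{z0}
\sum_{k=0}^{T-1}S(z_0\rho^k)<0 .
\end{equation}

\emph{Choice of the nonlinear terms.} The function
$G(z)=z\sum_{k=0}^{T-1}\rho^{-k}S(z\rho^k)$ is smooth on
$\Omega=\{z:\re(z\rho^k)\ne0\text{ for all }k\}$ and satisfies
$G(\rho z)=\rho^2G(z)$. We claim that the convex cone generated by the vectors
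\[
(G,\ r\partial_rG,\ \partial_\vartheta G)(z),\qquad z\in\Omega,
\]
is the whole of $\C^3$.

If not, it lies in a real half-space. There is then a nonzero
$(\lambda_0,\lambda_1,\lambda_2)\in\C^3$ such that
$\Lambda=\lambda_0G+\lambda_1r\partial_rG+\lambda_2\partial_\vartheta G$ has
nonnegative real part on $\Omega$. But $\Lambda(\rho^kz)=\rho^{2k}\Lambda(z)$, and
$\rho^{2k}$ runs through all $T$-th roots of unity. Hence $\Lambda=0$ on $\Omega$.
Expanding $G=\sum_l(-1)^lr^{l+2}G_l(\vartheta)$, we obtain
\[
(\lambda_0+(l+2)\lambda_1)G_l+\lambda_2\partial_\vartheta G_l=0\qquad(l\ge0).
\]
For even $l$, $G_l$ is $Te^{\iu\vartheta}$ times the part of $S_l$ with
frequencies congruent to $1$ modulo $T$. The coefficients of $e^{2\iu\vartheta}$
in $G_0$ and $G_2$ are $TM/2$ and $T(2M+\bar MH)/8$, both nonzero. The coefficient
of $e^{(2-2T)\iu\vartheta}$ in $G_{2T-2}$ is also nonzero. Therefore
\[
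\lambda_0+2\lambda_1+2\iu\lambda_2=\lambda_0+4\lambda_1+2\iu\lambda_2
=\lambda_0+2T\lambda_1+(2-2T)\iu\lambda_2=0 .
\]
These equations force $\lambda_0=\lambda_1=\lambda_2=0$, which proves the claim.

We can thus prescribe the value and the first derivatives of
$\sum_j\omega_jG(z_ja/a_*)$ at $a=a_*$, using finitely many $\omega_j>0$ and
$z_j\in\Omega$. We do so in such a way that
\begin{equation}\label{F0}
F_0(a)=-\frac{\nu}{\rho a}\sum_{j=1}^N\omega_jG(z_ja/a_*)
\quad\text{satisfies}\quad F_0(a_*)=0,\quad DF_0(a_*)=-I .
\end{equation}
Since $Y_2\notin\R$, there are $d_j\in\R^2$ with $d_j^\top Y=\zeta_j:=z_j/a_*$ for
$j=0,\dots,N$.

\emph{Attraction.} The state of \eqref{yrec} consists of $\xi=\xi_k$ and the
numbers $v_j=B_{k-1}[(d_j^\top y)^2]$, $1\le j\le N$. At times $k$ divisible by
$T$, we use the coordinates
\[
a=\varphi\xi\in\C,\qquad
w=\Big(\xi-\re(a\Xi),\ \big(v_j-V(\zeta_ja\rho^{-1})\big)_{j=1}^N\Big).
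\]
Let $\Phi_\eta$ be the $T$-step map of the limit recurrence, with $t$ on its
cycle. It is smooth near $(a_*,0)$ because $z_1,\dots,z_N\in\Omega$. For $\eta=0$
it preserves $a$ and fixes the points with $w=0$. Moreover $D_w\Psi$ is block
triangular, its diagonal blocks being the $T$-th power of $L$ on the stable
subspace and $\beta_2^TI$. By Lemma~\ref{mode}(ii), one step of the limit
recurrence gives
\[
\varphi\xi_{k+1}=\rho\,\varphi\xi_k-\eta\nu\sum_j\omega_j\zeta_jZ_k[d_j^\top y].
\]
Summing over a period, we find
\[
F(a,0,0)=-\frac\nu\rho\sum_j\omega_j\zeta_j\sum_{k=0}^{T-1}\rho^{-k}S(\zeta_ja\rho^k)=F_0(a).
\]
The coefficients of \eqref{yrec} converge summably by Lemma~\ref{carrier}, and for
$\eta=0$ the state tends to $(a_*,0)$ by Lemma~\ref{mode}(iii). In view of
\eqref{F0}, Lemma~\ref{avg} applies. For small $\eta>0$, the solution of
\eqref{yrec} therefore converges to an attracting periodic orbit and is uniformly
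close to that of \eqref{ylin}. The latter satisfies
$d_0^\top y_k=\re(z_0\rho^k)+o(1)$. By \eqref{z0} and \eqref{lip}, we may fix
$\eta>0$ such that \eqref{bounds} and \eqref{drift} hold, with strict margins, in
the absence of errors.

\emph{Errors.} Since \eqref{trec} does not involve $y$, the $2T$-step limit map of
the joint recurrence has a block triangular Jacobian at its periodic point, with
spectral radius less than one. In a suitable norm, it contracts every small ball
centred at this point. Given such a ball, choose a multiple of $2T$ at which the
error-free solution is in its interior, and after which the effect of
$\beta_{j,k}-\beta_j$ is less than half the contraction margin. For small
$\sigma$, a perturbed solution stays close to the error-free one until that time,
and lies in the ball at all later multiples of $2T$. Perturbed solutions thus tend
to the error-free one, uniformly in $k$, as $\sigma\to0$. A last use of
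\eqref{lip} concludes the proof.
\end{proof}

\subsection{The least-squares problem}

Write $J=\lambda(c_1,\dots,c_n)$ with $\lambda>0$ and $c_i\in\R^3$, and let
$u_k=\lambda(Jx_k-b)/\epsilon$. Then $[\nabla f(x_k)]_i=\epsilon c_i^\top u_k$,
and \eqref{am}--\eqref{ax} become
\begin{equation}\label{urec}
[x_{k+1}]_i=[x_k]_i-\alpha Z_k[c_i^\top u],\qquad
u_{k+1}=u_k-\frac{\alpha\lambda^2}{\epsilon}\sum_{i=1}^nc_iZ_k[c_i^\top u].
\end{equation}
By repeating columns and choosing $\lambda$, we can give any finite list of
vectors arbitrary positive rational weights in the last equation. With $x_0=0$, we
can also obtain any $u_0$ by choosing $b$.

For a small $\delta>0$, write $u_k=(t_k,\delta^2y_k)$, start from the values
$(t_0,y_0)$ chosen above, and use the following list.
\[
\begin{array}{l|l|l}
\text{vector }c_i&c_i^\top u&\text{weight}\\ \hline
(\gamma,\ 0)&\gamma t&h(1+\gamma)/\gamma^2\\
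(s,\ \pm e_1/\delta)&st\pm\delta y'&\kappa\delta^2/2\\
(0,\ P^{1/2}e_l/\delta),\quad l=1,2&\delta\,e_l^\top P^{1/2}y&\delta^2\\
(0,\ d_j/\delta^2),\quad j=1,\dots,N&d_j^\top y&\eta\omega_j\delta^4\\
(0,\ d_0/\delta^2)&d_0^\top y&\delta^5
\end{array}
\]
The first row gives exactly \eqref{trec}, and the second adds $O(\delta^2)$ to it.
The contributions of the last four rows to $y_k-y_{k+1}$ are, in order,
\begin{gather*}
\kappa\,\frac{Z_k[st+\delta y']-Z_k[st-\delta y']}{2\delta}\,e_1
=\kappa D_k[y']e_1+O(\delta),\\
PA_k[y]+O(\delta),\qquad \eta\sum_{j=1}^N\omega_jd_jZ_k[d_j^\top y],\qquad O(\delta).
\end{gather*}
These estimates are uniform in $k$ and over all sequences satisfying
\eqref{bounds} up to time $k$, because $B_k[t^2]\ge c^2$ for such sequences. We fix
$\delta$ so that the total error is at most $\sigma/3$. We then replace the weights
by nearby rationals, at the cost of another $\sigma/3$. This defines $n$,
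$\lambda$, $J$ and $b$. We order the columns so that $c_1=(\gamma,0)$ and
$c_n=(0,d_0/\delta^2)$. The first and third rows of the list show that $J$ has
rank three, so the system $Jx=b$ is consistent.

By \eqref{lip}, sufficiently small changes of $(J,b)$ and sufficiently small errors
in the gradients add at most $\sigma/3$ to the error. They move $(t_0,y_0)$ by
less than $\sigma$, and change $Z_k[c_n^\top u]$ from $Z_k[d_0^\top y]$ by less
than $c/(2T)$. Lemma~\ref{lock} applies to finite sequences as well, since they
can be continued without errors. Induction on $k$ therefore gives \eqref{bounds}
for all $k$, and \eqref{drift} follows. By \eqref{urec}, the last component of
$x_k$ eventually gains at least $\alpha c/2$ every $T$ iterations. Meanwhile
\eqref{bounds} keeps the gradient bounded, and its first component bounded away
from zero. After renaming the constants, we have proved the following result.

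\begin{theorem}\label{main}
Let $\alpha>0$, $\epsilon>0$ and $(\beta_1,\beta_2)\in[0,1)^2\setminus\{(0,0)\}$.
There exist $n$, a nonempty open set $\mathcal U\subset\R^{3\times n}\times\R^3$ of
consistent systems $(J,b)$, and constants $c,C,\delta_0>0$ with the following
property. For every $(J,b)\in\mathcal U$, the ADAM algorithm
\eqref{am}--\eqref{ax} applied to \eqref{problem} from $x_0=0$ satisfies
\[
[x_k]_n\ge ck-C\qquad\text{and}\qquad c\le\|\nabla f(x_k)\|\le C\qquad(k\ge0).
\]
This remains true if the $g_k$ are any vectors such that
$\|g_k-\nabla f(x_k)\|_\infty\le\delta_0$.
\end{theorem}

\section{Consequences and limits}\label{limits}

In Theorem~\ref{main} the iterates escape along the null space of $J$, so one might
hope that regularization would stop them. However, a small regularizer is only a
small gradient error. For $0<\mu\le\delta_0$, the theorem shows that ADAM drives
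\[
f(x)+\mu\sum_i\sqrt{1+[x]_i^2}
\]
to $+\infty$ at a linear rate, although this function is strictly convex, coercive
and analytic, with Lipschitz gradient. The same holds for the lasso objective
$f(x)+\mu\|x\|_1$ with any choice of subgradients. For quadratic regularization we
obtain the exact order of the excursion.

\begin{corollary}
Let $(J,b)\in\mathcal U$ and apply ADAM from $x_0=0$ to
$f_\mu(x)=f(x)+\frac\mu2\|x\|^2$, where $0<\mu\le1$. Then
\[
\sup_k\|x_k\|\ge\frac{\delta_0}{\mu},\qquad
\sup_kf_\mu(x_k)\ge\frac{\delta_0^2}{2\mu},
\]
although $f_\mu(x_0)$ and the minimizer of $f_\mu$ are bounded independently of
$\mu$. If $\beta_1^2<\beta_2$, both suprema are also $O(1/\mu)$.
\end{corollary}

\begin{proof}
If $\mu\|x_k\|\le\delta_0$ held for all $k$, Theorem~\ref{main} would make $x_k$
unbounded, a contradiction. This gives the lower bounds. Also
$f_\mu(x_0)=\|b\|^2/2$, and the norm of the minimizer is at most that of any
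solution of $Jx=b$.

Let now $\beta_1^2<\beta_2$. All constants below are independent of $k$ and $\mu$.
The weight of iteration $j$ is at most $\beta_1^{k-j}$ in $m_k$, and lies between
$(1-\beta_2)\beta_2^{k-j}$ and $\beta_2^{k-j}$ in $v_k$. By the Cauchy--Schwarz
inequality, $z_k=(x_k-x_{k+1})/\alpha$ is bounded, and hence so is $g_{k+1}-g_k$.
It follows that $[m_k]_i=[g_k]_i+O(1)$ and $\sqrt{[v_k]_i}=|[g_k]_i|+O(1)$. Then
\eqref{ax} gives $[g_k]_i[z_k]_i=|[g_k]_i|+O(1)$, so that
\[
f_\mu(x_{k+1})\le f_\mu(x_k)-\alpha\|g_k\|_1+O(1).
\]
Since $\|g_k\|^2\ge2\mu(f_\mu(x_k)-\min f_\mu)$, the objective can increase only
when it is $O(1/\mu)$, and then only by $O(1)$. Thus
$\frac\mu2\|x_k\|^2\le f_\mu(x_k)=O(1/\mu)$.
\end{proof}

The nonconvex example of \cite{Toint} also covers $\beta_1=\beta_2=0$. We finally
show that no least-squares example can do so. The energy used in the proof is that
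of symmetric networks with parallel updates \cite{GO,MW}, and the last step is the
finite-length argument of \cite{AMA,BST}.

\begin{theorem}
If $\beta_1=\beta_2=0$, then for all $\alpha,\epsilon>0$, all $J$ and $b$ of any
size, and all $x_0$, the sequences $(x_{2k})$ and $(x_{2k+1})$ generated by
\eqref{am}--\eqref{ax} on \eqref{problem} converge.
\end{theorem}

\begin{proof}
Projecting $b$ on the range of $J$ does not change the gradient, so we may assume
that $u_k=Jx_k-b$ lies in this range. Let $z_k=(x_k-x_{k+1})/\alpha$ and
$\Delta_k=\|z_k+z_{k+1}\|$. For $z\in(-1,1)^n$, define
\[
R(z)=-\epsilon\sum_i\big(|[z]_i|+\log(1-|[z]_i|)\big),\qquad
E(u,z)=u^\top(u-\alpha Jz)+\alpha R(z).
\]
The function $R$ is even, nonnegative, of class $C^2$ and $\epsilon$-strongly
convex, and $\nabla R(z_k)=g_k$. Hence
$E_k=E(u_k,z_k)=u_k^\top u_{k+1}+\alpha R(z_k)$ satisfies
\begin{equation}\label{dec}
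E_{k+1}-E_k=\alpha\big(R(z_{k+1})-R(-z_k)-g_{k+1}^\top(z_k+z_{k+1})\big)
\le-\tfrac12\alpha\epsilon\Delta_k^2 .
\end{equation}
As $E(u,z)\ge\|u\|^2-\alpha\sqrt n\|J\|\|u\|$, the $u_k$ are bounded. Thus the
$z_k$ stay in a compact subset of $(-1,1)^n$, and $E_k$ decreases to a limit
$E_*$. Moreover $\nabla E(u_k,z_k)=(u_k+u_{k+1},0)$ and
\[
J^\top(u_k+u_{k+1})=\nabla R(z_{k+1})-\nabla R(-z_k).
\]
Since $J^\top$ is injective on the range of $J$, we obtain
$\|\nabla E(u_k,z_k)\|\le C\Delta_k$.

If $E_k=E_*$ for some $k$, then $\Delta_j=0$ for $j\ge k$ and we are done. Otherwise
we use the Kurdyka--\L ojasiewicz inequality (\cite{Kur}, in the uniform form of
\cite[Lemma~6]{BST}). It applies because $E$ is $C^1$, definable in the real
exponential field, and equal to $E_*$ on the compact set of limit points of
$(u_k,z_k)$. It provides a nonnegative, increasing and concave function $\phi$ such
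that $\phi'(E-E_*)\|\nabla E\|\ge1$ at all points near that set where $E-E_*$ is
positive and small. With \eqref{dec}, this gives, for large $k$,
\[
\phi(E_k-E_*)-\phi(E_{k+1}-E_*)\ge\frac{\alpha\epsilon}{2C}\,\Delta_k .
\]
Therefore $\sum_k\|x_{k+2}-x_k\|=\alpha\sum_k\Delta_k<\infty$.
\end{proof}

Thus, \emph{for any $\alpha,\epsilon>0$, ADAM with exact gradients is bounded on
all linear least-squares problems if and only if $\beta_1=\beta_2=0$}. Our
construction requires $\epsilon>0$ and a fixed stepsize. It gives no estimate of
the number $n$ of variables or of the constants $c$ and $\delta_0$, and we do not
know whether two equations would suffice for all parameters.

\end{document}
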